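\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Cor}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\mm}{\mathfrak{m}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The principle of least action beyond conjugate points:\\
sharp bounds for the number of indefinite integrals on time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We ask how many delta indefinite integrals a Lagrangian must contain
for the solutions of a system of $n$ second order dynamic equations
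to be true minimizers, on a bounded interval of any length.
Consider a solution with regressive linearization and nonconjugate end points.
Let $k$ be the largest multiplicity of a point conjugate to an end point,
and let $d\in\{0,1\}$ be the topological dimension of the time scale.
We construct a functional with $\max\{k,\lceil (n+d)/2\rceil\}$ indefinite integrals
and coercive second variation, for which every nearby solution is the unique absolute
minimizer with its end values. Among smooth functionals with coercive second variation
both terms of the maximum are optimal, even if nested integrals or state equations
of Herglotz type are allowed: $k$ variables are always needed, and on every infinite
time scale $\lceil (n+d)/2\rceil$ are needed for an open set of linearizations with $k\le 1$.
For a Kepler ellipse in space, followed for more than one period between
nonconjugate end points, the number is exactly two.
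\end{abstract}

%--------------------------------------------------

\section{Introduction}

Let $\T$ be a compact time scale with at least three points, with end points $a<b$,
forward jump $\sigma$, graininess $\mu$ and delta derivative $\Delta$ \cite{BP}.
We study the functionals
\begin{equation}
\label{functional}
\cL(y)=\int_a^b L\bigl(t,y^\sigma(t),y^\Delta(t),z(t)\bigr)\Delta t,
\qquad
z(t)=\int_a^t g\bigl(\tau,y^\sigma(\tau),y^\Delta(\tau)\bigr)\Delta\tau,
\end{equation}
where $y(t)\in\R^n$ and $z(t)\in\R^m$. They go back to Euler \cite{Fraser}
and were taken up by Gregory \cite{Gregory}. Martins and Torres \cite{MT}
found their Euler--Lagrange equation on time scales, for $n=m=1$.
In the applications of \cite{MT} one has $z=y-y(a)$, so those problems
reduce to the basic one \cite{Bohner}. What can an indefinite integral achieve
that the basic problem cannot?

Our answer concerns Jacobi's objection to the principle of least action:
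past a conjugate point, a motion no longer minimizes the action (see \cite{GT}).
Let $y_*$ be a solution of a system
\begin{equation}
\label{system}
y^{\Delta\Delta}=f(t,y,y^\Delta),\qquad y(t)\in\R^n,
\end{equation}
conservative or not, whose linearization is regressive (this is automatic in real time).
We look for a single functional \eqref{functional}, with coercive second variation at $y_*$,
that is minimized by $y_*$ and by all the neighbouring solutions, each for its own end values.
Denote by $\mm(y_*)$ the least $m$ for which this is possible.
We prove that such a functional exists if and only if $a$ and $b$ are not conjugate,
and that then
\begin{equation}
\label{main}
k\ \le\ \mm(y_*)\ \le\ \max\left\{k,\left\lceil\frac{n+d}{2}\right\rceil\right\}.
\end{equation}
Here $k$ is the largest multiplicity of a point conjugate to $a$ or $b$,
while $d=1$ if $\T$ contains a nondegenerate real interval and $d=0$ otherwise.
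Neither the length of the interval nor the number of conjugate points enters.

The upper bound is proved in Subsection~\ref{sec:upper}, by an explicit formula
that makes the solutions absolute minimizers (Theorem~\ref{thm:upper}).
The lower bound, which extends Jacobi's condition, is the subject of
Subsection~\ref{sec:jacobi}. In Subsection~\ref{sec:sharp} we show that, on every
infinite time scale, the value $\lceil (n+d)/2\rceil$ is attained on an open set of
linearizations with $k\le1$ (Theorem~\ref{thm:sharp}). Thus, for even $n$,
the sharp bound is larger in continuous time than in discrete time.
The lower bounds remain true when $g$ depends on $z$, so nested integrals and
Herglotz's principle \cite{Herglotz} cannot improve \eqref{main}.
Section~\ref{sec:appl} treats Kepler's problem and harmonic oscillators.

The closest earlier work is of two kinds. The inverse problem of the calculus of variations
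asks when the solutions of \eqref{system} are the stationary curves of a functional with $m=0$;
see \cite{Douglas,PMM} for real time, \cite{BFFM} for discrete time and \cite{DT} for time scales.
On the other hand, variational principles for wide classes of equations have been obtained
by doubling the unknowns \cite{Bateman}, by integral operators \cite{Tonti},
by least squares \cite{BLP}, and by limits of higher order minimum problems \cite{LS}.
Least squares in a negative norm gives $\mm(y_*)\le n$ (Remark~\ref{rem:ls}) and is our starting point.
The new step in the construction is to let one indefinite integral control two equations,
one through the initial position and one through the final position.
The resulting Lagrangian depends on the interval and on the flow of \eqref{system}.

%--------------------------------------------------

\section{Preliminaries}

The calculus on time scales is presented in \cite{BP}; for the Lebesgue delta integral and
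for equations with measurable coefficients see \cite{CV,BT}.
After an affine change of time we have $a=0$ and $b=1$. The delta measure then has
total mass one, a point $t$ has mass $\mu(t)$, and $\int_s^t$ is taken over $[s,t)\cap\T$.
A Lipschitz function on $\T$ has a bounded delta derivative almost everywhere and is
its integral, and $(uv)^\Delta=u^\Delta v+u^\sigma v^\Delta$.
Points of $\T\setminus\{0,1\}$ are called \emph{interior}.

Our standing hypotheses are the following.
\begin{enumerate}
\item Admissible curves are the Lipschitz maps $y:\T\to\R^n$, with the norm
$\|y\|=\|y\|_\infty+\|y^\Delta\|_\infty$. A \emph{variation} is an admissible
curve $\eta$ with $\eta(0)=\eta(1)=0$.
\item The functions $f$, $L$ and $g$ are \emph{smooth}: they are measurable in $t$ and
$C^\infty$ in the other variables, and each derivative in those variables, including the one
of order zero, is bounded on bounded sets.
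\item The curve $y_*$ is a solution of \eqref{system}. For a solution, $y^\Delta$ denotes the
Lipschitz representative that satisfies \eqref{system} almost everywhere,
and $(y(t),y^\Delta(t))$ is the \emph{state} at time $t$.
\item The linearization along $y_*$,
\begin{equation}
\label{linear}
J^{\Delta\Delta}=C_0(t)J+C_1(t)J^\Delta,
\end{equation}
is regressive: a solution of \eqref{linear} is determined by its state at any one time.
\end{enumerate}

\begin{Definition}
A functional has \emph{memory $m$} if it has the form \eqref{functional}, except that
$z:\T\to\R^m$ may be given by an equation $z^\Delta=g(t,y^\sigma,y^\Delta,z)$, $z(0)=0$,
assumed solvable on $\T$ along $y_*$. If $g$ does not depend on $z$, we say that it has
\emph{$m$ indefinite integrals}.
\end{Definition}

Herglotz's functional is the case $m=1$, $L=g$.
Every functional with memory $m$ is of class $C^\infty$ near $y_*$ for the norm $\|\cdot\|$.

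\begin{Definition}
\label{def:least}
A functional $\cL$ with finite memory is a \emph{least action at $y_*$} if
\begin{enumerate}
\item[(a)] $\cL'(y)\eta=0$ for every solution $y$ near $y_*$ and every variation $\eta$;
\item[(b)] $\cL''(y_*)(\eta,\eta)\ge \gamma\|\eta^\Delta\|_2^2$ for some $\gamma>0$
and every variation $\eta$.
\end{enumerate}
We write $\mm(y_*)$ for the least $m$ such that some functional with $m$ indefinite integrals
is a least action at $y_*$.
\end{Definition}

\begin{Definition}
Distinct points $s,t\in\T$ are \emph{conjugate with multiplicity $j\ge1$} if the solutions
of \eqref{linear} with $J(s)=J(t)=0$ form a space of dimension $j$. We denote by $k$
the largest multiplicity of an interior point conjugate to $0$ or to $1$,
with $k=0$ if there is none.
\end{Definition}

For $u\in L^2(\T,\R^m)$ put
$\Var u=\int_0^1|u|^2\Delta t-\bigl|\int_0^1u\,\Delta t\bigr|^2$.
This is the square of the distance from $u$ to the constants.
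The next identity is the source of our indefinite integrals.

\begin{Lemma}
\label{lem:var}
Let $w,\dot w\in L^\infty(\T,\R^m)$ be arbitrary, and put
\begin{equation}
\label{gpl}
g=w+\sigma\dot w,\qquad p=(1-\sigma)\dot w-w,\qquad
\ell=|w|^2+\mu(1-\sigma)|\dot w|^2-\mu|p|^2 .
\end{equation}
Then $D(t)=w(t)-\int_0^t\dot w\,\Delta\tau$ satisfies
$$
\Var D=\int_0^1\Bigl(\ell(t)+2p(t)\cdot\int_0^t g\,\Delta\tau\Bigr)\Delta t .
$$
\end{Lemma}

\begin{proof}
The set $\{t>s\}$ has measure $1-\sigma(s)$. Fubini's theorem therefore gives
$\int_0^1D\,\Delta t=-\int_0^1p\,\Delta t$ and, once the diagonal is separated in the double integrals,
\begin{align*}
\int_0^1|D|^2\Delta t&=\int_0^1\bigl(|w|^2+\mu(1-\sigma)|\dot w|^2\bigr)\Delta t
+2\iint_{s<t}\dot w(s)\cdot p(t)\,\Delta s\,\Delta t,\\
\Bigl|\int_0^1D\,\Delta t\Bigr|^2&=\int_0^1\mu|p|^2\Delta t
+2\iint_{s<t}p(s)\cdot p(t)\,\Delta s\,\Delta t .
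\end{align*}
Subtract, and use $\dot w-p=g$.
\end{proof}

%--------------------------------------------------

\section{Main results}

The following notation is used whenever $0$ and $1$ are not conjugate.
The solutions near $y_*$ are then parametrized by their end values
$\xi=(y(0),y(1))$; we write them $y_\xi$, with $y_*=y_{\xi_*}$.
The state of $y_\xi$ and all its derivatives in $\xi$ are Lipschitz in $t$.
The solution of \eqref{linear} with end values $(\alpha,\beta)$ is
$$
J_{(\alpha,\beta)}(t)=U_0(t)\alpha+U_1(t)\beta .
$$
The $n\times2n$ matrix $U=(U_0\ \,U_1)$ has rank $n$ at every time, by regressivity. Put
$$
V_t=\ker U(t)\subset\R^n\times\R^n .
$$
Thus $V_0=\{\alpha=0\}$, $V_1=\{\beta=0\}$, and the multiplicity of a pair $s,t$ is $\dim(V_s\cap V_t)$.
Since $U^\Delta$ is Lipschitz,
\begin{equation}
\label{taylor}
U(s)=U(t)+(s-t)U^\Delta(t)+O(|s-t|^2),\qquad s,t\in\T .
\end{equation}

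%--------------------------------------------------

\subsection{Construction of a least action}
\label{sec:upper}

Suppose that $0$ and $1$ are not conjugate. We introduce the mean velocities of a solution
over its past and over its future,
$$
A_t(\xi)=\frac{y_\xi(t)-y_\xi(0)}{t},\qquad
B_t(\xi)=\frac{y_\xi(1)-y_\xi(t)}{1-t},
$$
with $A_0(\xi)=y_\xi^\Delta(0)$ and $B_1(\xi)=y_\xi^\Delta(1)$. They are continuous in $t$,
and the product rule gives
\begin{equation}
\label{AB}
y_\xi^\Delta=A+\sigma A^\Delta=B-(1-\sigma)B^\Delta=B^\sigma-(1-t)B^\Delta .
\end{equation}
As $y_\xi^\Delta$ is Lipschitz, $A_t-y_\xi^\Delta(t)=O(t)$ and
$B_{\sigma(t)}-y_\xi^\Delta(t)=O(1-t)$. Hence $A^\Delta$ and $B^\Delta$ are bounded,
and $A$ and $B$ are Lipschitz in $t$. The same argument applies to their derivatives in $\xi$.

We call a pair $(F,G)$ of $m\times n$ matrices \emph{good} if, for every $t\in\T$,
the differential of $(FA_t,GB_t)$ at $\xi_*$ is injective on $V_t$.
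For interior $t$ this condition reads
\begin{equation}
\label{good}
V_t\cap(\ker F\times\ker G)=\{0\}.
\end{equation}

\begin{Lemma}
\label{lem:good}
If $m\ge k$ and $2m\ge n+d$, then the pairs that are not good form a meagre subset of $\R^{2mn}$.
\end{Lemma}

\begin{proof}
Put $N=2mn$. We use the following fact. Let $\pi:X\to\R^N$ be a $C^1$ map on a
second countable $C^1$ manifold, and let $E\subset X$ be closed.
If $\dim X<N$, or if $\dim X=N$ and $E$ is nowhere dense, then $\pi(E)$ is meagre.
Indeed, the critical values form a $\sigma$-compact null set by Sard's theorem,
and off the critical set $\pi$ is a local homeomorphism.
Below, $\pi$ is always the projection to $(F,G)$.

For $t=0$ and $t=1$, both $dA_t$ and $dB_t$ map $V_t$ isomorphically onto $\R^n$.
Since $2m\ge n$, the pairs that fail at these times lie in a proper algebraic set.

By \eqref{taylor} and Whitney's extension theorem, $U$ extends to a $C^1$ function on $\R$.
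It has rank $n$ on an open set $\Omega\supset\T$. Suppose that \eqref{good} fails at an
interior time, and let $(\alpha,\beta)$ be a unit vector in the intersection.

\emph{Case $\alpha\ne0$, $\beta\ne0$.} The tuples $(t,\alpha,\beta,F,G)$ such that $t\in\Omega$,
$(\alpha,\beta)$ is a unit vector of $\ker U(t)$ with both components nonzero, and
$F\alpha=G\beta=0$, form a manifold $X$ of dimension $1+(n-1)+N-2m$.
This is less than $N$ unless $2m=n$. In that event $d=0$, so $\T$ is nowhere dense in $\R$.
As $t$ is a submersion on $X$, the set $E=\{t\in\T\}$ is nowhere dense in $X$.

\emph{Case $\alpha=0$.} Now $U_1(t)\beta=0$, and $j=\dim\ker U_1(t)$ satisfies $1\le j\le k\le m$.
Fix $j$ and a choice of $n-j$ rows of $U_1$. Consider the tuples $(t,\beta,F,G)$ such that $0<t<1$,
these rows are independent at $t$ and annihilate the unit vector $\beta$, and $G\beta=0$.
They form a manifold of dimension $1+(j-1)+N-m$, on which $t$ is a submersion.
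This settles $j<m$. For $j=m$ it suffices to see that
$$
\T_m=\{t\in\T\cap(0,1):\ \dim(V_t\cap V_0)=m\},
$$
which is closed in $(0,1)$ because $k\le m$, is nowhere dense. This is clear if $d=0$.
If $d=1$, then $2m>n$, so two $m$-dimensional subspaces of $V_0$ always meet.
But \eqref{taylor} and regressivity give $V_s\cap V_t=\{0\}$ when $s\ne t$ are close.
So $\T_m$ is discrete.

The case $\beta=0$ is symmetric.
\end{proof}

\begin{Theorem}[Least action on an arbitrary interval]
\label{thm:upper}
Suppose that $0$ and $1$ are not conjugate along $y_*$, and let
$m=\max\{k,\lceil(n+d)/2\rceil\}$. There is a least action $\cL$ at $y_*$ with $m$
indefinite integrals such that, for every $\xi$ near $\xi_*$, the solution $y_\xi$ is
the unique minimizer of $\cL$ among all admissible curves with end values $\xi$.
\end{Theorem}

\begin{proof}
Fix a good pair $(F,G)$, which exists by Lemma~\ref{lem:good} and Baire's theorem.

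\emph{The functional.} By regressivity and the inverse function theorem, there is
$\delta_0>0$, independent of $t$, such that each $(y,v)$ within $2\delta_0$ of
$(y_*(t),y_*^\Delta(t))$ is the state at time $t$ of exactly one solution $y_\xi$ near $y_*$.
Use this to regard $A_t^\Delta(\xi)$ and $B_t^\Delta(\xi)$ as functions of $(t,y,v)$,
and multiply them by a cut-off function that equals one within distance $\delta_0$.
We obtain smooth functions $\dot A$ and $\dot B$ on $\T\times\R^{2n}$. Define
\begin{equation}
\label{ABext}
A=v-\sigma\dot A,\qquad B=v+(1-\sigma)\dot B .
\end{equation}
By \eqref{AB}, these functions extend the mean velocities. Put
$$
w_1=FA+GB,\quad \dot w_1=F\dot A+G\dot B,\qquad w_2=GB,\quad \dot w_2=G\dot B,
$$
and let $g_i$, $p_i$, $\ell_i$ be the functions of $(t,y,v)$ obtained from
$w_i,\dot w_i$ by \eqref{gpl}. From \eqref{ABext} we get the two relations
on which the construction rests:
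\begin{equation}
\label{key}
g_1=g_2+Fv,\qquad p_2=-Gv .
\end{equation}
Define
\begin{equation}
\label{lagr}
g=g_1,\qquad L=\ell_1+\ell_2+2p_1\cdot z-2Gv\cdot(z-Fy).
\end{equation}
Since $y=y^\sigma-\mu y^\Delta$, these are the data of a functional \eqref{functional}
with $m$ indefinite integrals.

Along any admissible curve let $D_i=w_i-\int_0^t\dot w_i\,\Delta\tau$, the functions being
evaluated at $(t,y(t),y^\Delta(t))$. By \eqref{key},
$\int_0^tg_2\,\Delta\tau=z(t)-Fy(t)+Fy(0)$. Two applications of Lemma~\ref{lem:var} now yield
\begin{equation}
\label{squares}
\cL(y)=2Fy(0)\cdot G\bigl(y(1)-y(0)\bigr)+\Var D_1+\Var D_2 .
\end{equation}
Along a solution near $y_*$ we have $\dot w_i=w_i^\Delta$, so $D_1$ and $D_2$ are constant.
Such a solution is therefore an absolute minimizer for its end values,
and Definition~\ref{def:least}(a) holds.

\emph{Coercivity.} Write $w=(w_1,w_2)$, and similarly $\dot w$ and $D$.
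Let $u(t)=\partial_yw$ and $c(t)=\partial_vw$ along $y_*$. These matrices are Lipschitz in $t$,
and $c(t)$ is injective for every $t$ because $(F,G)$ is good.
The derivative in $\xi$, at $\xi_*$, of $w$ along $y_\xi$ is $uU+cU^\Delta$.
Taking its delta derivative and using \eqref{linear}, we find that along $y_*$
$$
\partial_y\dot w=u^\Delta+c^\sigma C_0,\qquad
\partial_v\dot w=u^\sigma+c^\Delta+c^\sigma C_1 .
$$
For a variation $\eta$ put
$$
r=\eta^\Delta-\int_0^t\bigl(C_0\eta+C_1\eta^\Delta\bigr)\Delta\tau .
$$
By the product rule, the terms containing $u$ cancel in the derivative of $D$ at $y_*$
in the direction $\eta$, and that derivative equals
$$
\mathcal{T}_c\,r:=cr-\int_0^tc^\Delta r\,\Delta\tau .
$$
Since $D$ is constant along $y_*$, identity \eqref{squares} gives
$\cL''(y_*)(\eta,\eta)=2\Var(\mathcal{T}_c\,r)$.

For any Lipschitz matrix $c$ the operator $\mathcal{T}_c$ is bounded on $L^2$, and for
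Lipschitz $r$ we have
$$
\mathcal{T}_c\,r=c(0)r(0)+\int_0^tc^\sigma r^\Delta\,\Delta\tau .
$$
Consequently $\mathcal{T}_c$ maps constants to constants and, by density,
$\mathcal{T}_{c'}\mathcal{T}_c=\mathcal{T}_{c'c}$ on $L^2$.
With the Lipschitz left inverse $c'=(c^{\top}c)^{-1}c^{\top}$ we obtain
$\Var r\le\|\mathcal{T}_{c'}\|^2\Var(\mathcal{T}_c\,r)$.
Next, on the functions of $L^2$ with mean zero, the map
$\eta^\Delta\mapsto r-\int_0^1r\,\Delta t$ is the identity plus a Hilbert--Schmidt operator.
It is injective, because if $r$ is constant then $\eta$ solves \eqref{linear} and vanishes
at both ends. By the Fredholm alternative it has a bounded inverse.
This proves Definition~\ref{def:least}(b).

\emph{Uniqueness.} Differentiating \eqref{functional} twice shows that, for $y$ near $y_*$,
$$
|\cL''(y)(\eta,\eta)-\cL''(y_*)(\eta,\eta)|\le \mathrm{const}\,\|y-y_*\|\,\|\eta^\Delta\|_2^2 .
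$$
Choose $\delta\in(0,\delta_0)$ so small that, for fixed end values, $\cL$ is strictly convex
on the curves whose states stay within $\delta$ of that of $y_*$ almost everywhere.
Add to $L$ the term
$$
\psi\bigl(|y-y_*(t)|^2+|v-y_*^\Delta(t)|^2-\delta^2\bigr),
$$
where $\psi\in C^\infty(\R)$ vanishes on $(-\infty,0]$ and is positive elsewhere.
This does not change $\cL$ on that convex set of curves. By \eqref{squares},
every minimizer with end values near $\xi_*$ now belongs to the set, and so it is unique.
\end{proof}

\begin{Remark}
\label{rem:ls}
Two special cases deserve mention.
\begin{enumerate}
\item If \eqref{system} is linear, then neither the cut-off nor $\psi$ is needed.
The functional is quadratic, and every solution is its unique minimizer for the given end values.
\item Lemma~\ref{lem:var} with $w=y^\Delta$ and $\dot w=f$ shows that
$\Var\bigl(y^\Delta-\int_0^tf\,\Delta\tau\bigr)$ has $n$ indefinite integrals.
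This is the square of the $H^{-1}$ norm of the residual of \eqref{system} (cf.~\cite{BLP}).
For $y''+\omega^2y=0$ on $[0,1]$ it reads
$$
\int_0^1\Bigl(y'^2-2\bigl(y'+\omega^2(1-t)y\bigr)z\Bigr)dt,\qquad
z(t)=\int_0^t\bigl(y'-\omega^2\tau y\bigr)d\tau,
$$
which is a functional of exactly the kind considered in \cite{MT}.
\end{enumerate}
\end{Remark}

For complete systems one functional serves all the solutions at once.

\begin{Cor}
Suppose that every $(y,v)$ is, at every time $t$, the state of exactly one solution
on $\T$, whose initial state is a smooth function of $(t,y,v)$. Let $2m\ge n+d$,
and let $\mathcal{S}_m$ be the set of solutions with nonconjugate end points and $k\le m$.
There is a functional with $m$ indefinite integrals that is minimized by every solution,
for its end values, and is a least action at each point of an open dense subset of $\mathcal{S}_m$.
\end{Cor}

\begin{proof}
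The functions $\dot A$ and $\dot B$ are now defined without a cut-off. Take \eqref{lagr}.
By \eqref{squares}, every solution is a minimizer. Lemma~\ref{lem:good} provides a pair $(F,G)$
that is good along a countable dense subset of $\mathcal{S}_m$. As $\T$ is compact,
being good is an open condition on the solution.
\end{proof}

%--------------------------------------------------

\subsection{Jacobi's condition with memory}
\label{sec:jacobi}

For an $n\times n$ matrix $M$ and a subspace $V\subset\R^n\times\R^n$, let $\ind_M V$
be the largest dimension of a subspace of $V$ on which the quadratic form
$\alpha\cdot M\beta$ is positive definite. The proof below exchanges the tails of two
crossing solutions. This is a classical device in the theory of minimal geodesics,
and the quadratic form it produces is the one used in optimal transport in \cite{MPW}.

\begin{Theorem}[Necessary condition for a least action]
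\label{thm:jacobi}
Suppose that there is a least action at $y_*$ with memory $m$.
Then $0$ and $1$ are not conjugate, and there is a matrix $M$ such that
\begin{equation}
\label{index}
\ind_M V_t\ge n-m\quad\text{for every interior } t .
\end{equation}
In particular, $m\ge k$.
\end{Theorem}

\begin{proof}
Differentiating condition (a) of Definition~\ref{def:least} with respect to the initial
state gives $\cL''(y_*)(J,\eta)=0$ for every solution $J$ of \eqref{linear} and every
variation $\eta$. If $J(0)=J(1)=0$, we may take $\eta=J$, and (b) gives $J=0$.
So the end points are not conjugate.

Put $S(\xi)=\cL(y_\xi)$, and let $M=(\partial^2S/\partial\alpha_i\partial\beta_j)$ at $\xi_*$.
Fix an interior $t$, and let $Z(\xi)$ be the value of $z(t)$ along $y_\xi$. The space
$$
N_t=V_t\cap\ker dZ(\xi_*)
$$
has dimension at least $n-m$. Let $(\alpha,\beta)\in N_t$ be nonzero. Since $U(t)$ is onto,
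there is a smooth curve $\xi_\epsilon=(\alpha_\epsilon,\beta_\epsilon)$ through $\xi_*$,
with velocity $(\alpha,\beta)$ at $\epsilon=0$, such that $y_{\xi_\epsilon}(t)=y_*(t)$.
Let $x_\epsilon$ be the admissible curve that follows $y_{\xi_\epsilon}$ up to time $t$
and $y_{\xi_{-\epsilon}}$ afterwards.

The function $Z(\xi_\epsilon)-Z(\xi_{-\epsilon})$ is odd and has zero derivative at $0$,
so it is $O(\epsilon^3)$. By Gronwall's inequality, after time $t$ the values of $z$
along $x_\epsilon$ and along $y_{\xi_{-\epsilon}}$ differ by $O(\epsilon^3)$. Hence
\begin{equation}
\label{swap}
\cL(x_\epsilon)+\cL(x_{-\epsilon})
=S(\alpha_\epsilon,\beta_\epsilon)+S(\alpha_{-\epsilon},\beta_{-\epsilon})+O(\epsilon^3).
\end{equation}
On the other hand, $x_\epsilon-y_{(\alpha_\epsilon,\beta_{-\epsilon})}$ is a variation
of the form $\epsilon\eta+O(\epsilon^2)$, where
$$
\eta=J_{(0,2\beta)}\ \text{ on }[0,t]\cap\T,\qquad
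\eta=J_{(-2\alpha,0)}\ \text{ on }[t,1]\cap\T .
$$
By regressivity, $\eta\neq0$. Taylor's formula at $y_{(\alpha_\epsilon,\beta_{-\epsilon})}$
and condition (a) give
$$
\cL(x_\epsilon)=S(\alpha_\epsilon,\beta_{-\epsilon})
+\tfrac12\epsilon^2\cL''(y_*)(\eta,\eta)+O(\epsilon^3).
$$
Insert this, for $\epsilon$ and $-\epsilon$, in \eqref{swap}. The terms of order $\epsilon^2$ yield
$$
4\,\alpha\cdot M\beta=\cL''(y_*)(\eta,\eta)>0,
$$
which proves \eqref{index}. Finally, $\alpha\cdot M\beta$ vanishes on $V_t\cap V_0$ and on
$V_t\cap V_1$. These spaces meet $N_t$ only at the origin, so their dimensions are at most $m$.
\end{proof}

For $m=0$ the last assertion is the absence of conjugate points.
Theorems~\ref{thm:upper} and \ref{thm:jacobi} prove \eqref{main},
and they give the exact number when $k$ is large.

\begin{Cor}
\label{cor:exact}
If $0$ and $1$ are not conjugate along $y_*$ and $2k\ge n+d$, then $\mm(y_*)=k$.
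\end{Cor}

%--------------------------------------------------

\subsection{Optimality of the upper bound}
\label{sec:sharp}

We give the coefficients $(C_0,C_1)$ of \eqref{linear} the $L^\infty$ topology.
States of solutions depend continuously on them, uniformly in $t$.
Call an $n\times2n$ matrix function $U$ on $\T$ a \emph{frame} if $U$ and $U^\Delta$ are
Lipschitz and the square matrix $\widehat U=\binom{U}{U^\Delta}$ is invertible at every time.
The columns of a frame form a basis of solutions of the regressive system with
$(C_0\ \,C_1)=U^{\Delta\Delta}\widehat U^{-1}$.
(In real time this is the description of linear systems by fanning curves \cite{AD}.)

\begin{Lemma}
\label{lem:generic}
Among the regressive systems \eqref{linear}, those with nonconjugate end points and
$k\le1$ form an open dense set.
\end{Lemma}

\begin{proof}
Nonconjugacy is an open condition. Under it, $k$ is the largest corank of the matrices
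$U_1(t)/t$ and $U_0(t)/(1-t)$, extended to $t=0$ and $t=1$ by the invertible matrices
$U_1^\Delta(0)$ and $-U_0^\Delta(1)$. These matrices are Lipschitz in $t$ and continuous in the
coefficients, uniformly in $t$. This proves openness.

Adding a small affine function of $t$ to a frame changes the coefficients little.
If the last $n$ columns of a frame vanish at $0$, we can add $tH$ to them so that they become
independent at $1$. So we may assume that the end points are not conjugate.
Now replace $U_1$ by $U_1+tH$ and $U_0$ by $U_0+(1-t)H'$. The matrices of corank at least two
form a finite union of manifolds of codimension at least four. Hence, for almost all
$H$ and $H'$, the Lipschitz curves $U_1(t)/t+H$ and $U_0(t)/(1-t)+H'$ avoid them.
\end{proof}

The matrix $M$ in Theorem~\ref{thm:jacobi} may be singular or badly conditioned.
The next two lemmas therefore provide planes of small index in a way that is uniform in $M$.
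We write $\Gamma(T)=\{(\alpha,T\alpha):\alpha\in\R^n\}$.

\begin{Lemma}
\label{lem:mirror}
Let $\mathcal{E}$ be a linear space of $n\times n$ matrices, with the operator norm.
There is $\varepsilon>0$ such that, for every $M$, the unit ball of $\mathcal{E}$
contains an open ball of radius $\varepsilon$ on which $\ind_M\Gamma(T)\le n/2$.
\end{Lemma}

\begin{proof}
Let $r$ be the largest rank of $MT+(MT)^\top$ for $T\in\mathcal{E}$; we may assume $r>0$.
The $r$th elementary symmetric function of the eigenvalues of this matrix is a nonzero
polynomial in $T$ of degree at most $n$. Normalize it to have maximum modulus one
on the ball of radius $1/2$. All norms on polynomials of degree at most $n$ are equivalent,
so its Lipschitz constant on the unit ball is bounded independently of $M$.
It therefore has no zero on some ball of fixed radius $\varepsilon$ inside the unit ball.
On that ball the rank is $r$, so the signature is a constant $(q,r-q)$.
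On the opposite ball it is $(r-q,q)$. One of $q$ and $r-q$ is at most $n/2$.
\end{proof}

For even $n$, a continuous family of planes gives one unit more.

\begin{Lemma}
\label{lem:arcs}
Let $n=2h$. There are $\varepsilon>0$ and finitely many smooth arcs in the Grassmannian of
$n$-planes of $\R^n\times\R^n$ with the following property. If each arc is replaced by a
continuous arc uniformly within $\varepsilon$ of it, then for every $M$ some plane $V$
on the new arcs has $\ind_MV\le h-1$.
\end{Lemma}

\begin{proof}
Let $e_1,\dots,e_n$ be the standard basis, and let $W(\tau)$ be the $n$-plane spanned by
$$
(e_j,0),\ (0,e_j)\quad(j<h),\qquad (e_h,-e_h),\qquad (e_{h+1},\tau e_h-e_{h+1}).
$$
On every plane $V$ near $W(0)$ the functions
$\alpha_1,\dots,\alpha_{h+1},\beta_1,\dots,\beta_{h-1}$ are linear coordinates.
For $j\le h+1$ let $x_j\in V$ be the vector on which these functions take the same values
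as on $(e_j,-e_j)$. It depends continuously on $V$, and it equals $(e_j,-e_j)$ when $V=W(0)$.
Put $\varphi(V)=\beta_h(x_{h+1})$, so that $\varphi(W(\tau))=\tau$.

Suppose that $V$ is near $W(0)$ and $\varphi(V)=0$. Then $\alpha_i(x_j)=\beta_i(x_j)=0$
whenever $i<j\le h+1$. For each $l\le n$, the value of $Q_l=\sum_{i\le l}\alpha_i\beta_i$
at $\sum_j\lambda_jx_j$ thus depends only on the $\lambda_j$ with $j\le\min\{l,h+1\}$.
As a form in these variables it is close to $-\sum\lambda_j^2$.
So all the forms $Q_l$ are nonpositive on the span of $x_1,\dots,x_{h+1}$.
If $M=\diag(s_1,\dots,s_n)$ with $s_1\ge\dots\ge s_n\ge s_{n+1}=0$, then
$\alpha\cdot M\beta=\sum_l(s_l-s_{l+1})Q_l$ is nonpositive there too, and $\ind_MV\le h-1$.

Fix a small $\tau_0>0$. By the intermediate value theorem, there is $\varepsilon>0$ such that
every continuous arc within $2\varepsilon$ of $W(\tau)$, $|\tau|\le\tau_0$, contains such a plane $V$.
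By the singular value decomposition, every $M$ is brought to the above diagonal form by
the compact group $O(n)\times O(n)$, which acts isometrically on the Grassmannian.
It remains to choose finitely many images of the arc $W$ under this group so that every image
is within $\varepsilon$ of one of them.
\end{proof}

\begin{Theorem}[Sharpness of the upper bound]
\label{thm:sharp}
For each $n$ there is $N(n)$ such that the following holds on every compact time scale with at
least $N(n)$ points, and in particular on every infinite one. There is a nonempty open
set $\mathcal{O}$ of regressive systems \eqref{linear}, with nonconjugate end points and $k\le1$,
such that whenever the linearization along a solution $y_*$ of \eqref{system} lies in $\mathcal{O}$,
$$
\mm(y_*)=\left\lceil\frac{n+d}{2}\right\rceil,
$$
and no least action at $y_*$ has smaller memory.
\end{Theorem}

\begin{proof}
By Theorem~\ref{thm:upper} and Lemma~\ref{lem:generic}, it suffices to find a nonempty
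open set of regressive systems for which Theorem~\ref{thm:jacobi} forces
$m\ge\lceil(n+d)/2\rceil$.

Apply Lemma~\ref{lem:mirror} to the space of all $n\times n$ matrices, and let
$T_1,\dots,T_N$ be $\varepsilon/2$-dense in its unit ball. We may assume that $T_N$ and all the
differences $T_{j+1}-T_j$ are invertible. Put $N(n)=N+2$.
If the planes $V_t$ at interior times come sufficiently near to each $\Gamma(T_j)$,
then \eqref{index} gives $m\ge n/2$. This is the required bound unless $d=1$ and $n$ is even.

\emph{Case $d=0$.} There are left-scattered interior points $t_1<\dots<t_N$.
Put $t_0=0$, $t_{N+1}=1$, and let $U$ be affine between consecutive $t_j$, with
$$
U(0)=(I\ \ 0),\qquad U(t_j)=(T_j\ \ {-I})\quad(1\le j\le N),\qquad U(1)=(0\ \ I).
$$
Then $U^\Delta$ is constant on finitely many pieces of $\T$ at positive distance from each other,
so it is Lipschitz. On the piece that starts at $t_j$, the matrix $\widehat U$ is row equivalent to
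$\binom{U(t_j)}{U(t_{j+1})}$, which is invertible. So $U$ is a frame with
$V_{t_j}=\Gamma(T_j)$, and a neighbourhood of its system has the required property.

\emph{Case $d=1$, $n\ge2$.} Choose $0<s_0<s_1<s_2<s_3<1$ with the real interval
$[s_0,s_3]$ contained in $\T$. The $n\times2n$ matrices of rank $n$ form a connected manifold.
So there is a smooth path $K(t)$, $0\le t\le1$, of such matrices, equal to $(I\ \ 0)$ for $t\le s_1$
and to $(0\ \ I)$ for $t\ge s_2$, whose kernel visits all the planes $\Gamma(T_j)$ if $n$ is odd,
and runs along all the arcs of Lemma~\ref{lem:arcs} if $n$ is even.
It suffices to approximate $K$ uniformly on $\T$ by frames. Indeed, for a close frame, and for all systems
near its system, the end points are not conjugate and $V_t$ is uniformly close to $\ker K(t)$.
Then \eqref{index} gives $m\ge n/2$ for odd $n$, and $m\ge n/2+1$ for even $n$.

The approximation is an instance of convex integration \cite{Gromov}.
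Let $R_j(\theta)$ be the rotation by $\theta$ in the plane of $e_j,e_{j+1}$, and put
$$
R(\theta)=R_1(2\theta)R_2(4\theta)\cdots R_{n-1}(2^{n-1}\theta).
$$
A nontrivial signed sum of distinct powers of two is never zero. Hence the mean of $R$ over a
period is the product of the means of its factors. These are coordinate projections that
together annihilate every $e_j$, so $R$ has mean zero.

Choose a smooth $P(t)$, constant for $t\le s_1$ and for $t\ge s_2$, such that $\binom{K}{P}$
is invertible. Let $\lambda$ be a positive Lipschitz function, equal to a constant $\Lambda$ on
$[s_1,s_2]$ and to a constant $\delta<1$ outside $(s_0,s_3)$. With
$\chi(s)=\min\{\max\{s,s_0\},s_3\}$, put
$$
X(t)=\int_0^t\lambda(s)R\bigl(\nu\chi(s)\bigr)\,ds,\qquad U=K+XP .
$$
The function $U$ is affine on $[0,s_0]$ and on $[s_3,1]$. So on $\T$ its delta derivative is
the Lipschitz function
$$
U'=\lambda R(\nu\chi)P+K'+XP' .
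$$
Outside $[s_1,s_2]$ the last two terms vanish, and $\widehat U$ is invertible.
If $\Lambda$ is large, then $\widehat U$ is also invertible on $[s_1,s_2]$ as long as $|X|\le1$.
Fix such a $\Lambda$, and then $\delta$ and $\lambda$. Since $R$ has mean zero,
$\limsup_{\nu\to\infty}\|X\|_\infty\le\delta$. For large $\nu$, therefore, $U$ is a frame
within $O(\delta)$ of $K$.

\emph{Case $d=1$, $n=1$.} Take $C_1=0$, and let $C_0$ be a large negative constant on a real
interval $[s_0,s_3)\subset\T$ and zero elsewhere. A nonzero solution with $J(0)=0$ changes sign
in $(s_0,s_3)$, and this persists for nearby systems. Hence $m\ge k=1$.
\end{proof}

\begin{Remark}
Intervals of $h\mathbb{Z}$ and of $q^{\mathbb{N}_0}$ have $d=0$, and so do Cantor sets,
even those of positive measure. For planar systems with nonconjugate end points and $k\le1$,
one indefinite integral always suffices on these time scales.
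On a real interval two suffice, and there is an open set of such systems for which
neither one indefinite integral nor Herglotz's principle gives a least action.
\end{Remark}

%--------------------------------------------------

\section{Applications}
\label{sec:appl}

We now return to the original time variable, on an interval $[0,b]$.
All the systems of this section obey Hamilton's principle, or its discrete analogue,
so the indefinite integrals are needed only to turn stationary curves into minimizers.

\begin{Proposition}
Let $y_*$ be an elliptic orbit, with nonzero angular momentum, of the Kepler problem
$y''=-y/|y|^3$ in $\R^3$. If $b$ exceeds the period and is not conjugate to $0$,
then $\mm(y_*)=2$.
\end{Proposition}

\begin{proof}
We may smooth the force near the origin. By Corollary~\ref{cor:exact} it suffices to prove
that $k=2$, and by time reversal it suffices to consider points conjugate to $0$.
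The orbits that leave $y_*(0)$ with the same speed as $y_*$ form a two-parameter family
with a common period. Hence $k\ge2$.

Suppose that every solution of \eqref{linear} with $J(0)=0$ vanishes at some $t>0$.
The component of $J$ normal to the orbital plane satisfies $w''=-w/|y_*|^3$,
whose solutions are the linear functions of $y_*$. So $y_*(t)$ is parallel to $y_*(0)$.

If the two points lie on the same ray, then $t=j\tau$, where $\tau$ is the period and $j\ge1$.
Vary the initial speed so that the period has derivative $\tau'\ne0$.
Then $J(t)=-j\tau'y_*'(t)\ne0$, a contradiction.

If they lie on opposite rays, consider the coplanar orbits that leave $y_*(0)$.
One with angular momentum $h$ meets the opposite ray at the distance $r$ given by
$1/|y_*(0)|+1/r=2/h^2$. Since $y_*'(t)$ is transversal to that ray, $J(t)=0$ implies that $r$,
and hence $h$, is stationary. But the initial velocity can be varied so that $h$ is not
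stationary. This contradiction shows that $k\le2$.
\end{proof}

For harmonic oscillators the answer depends on the arithmetic of the frequencies.

\begin{Proposition}
\label{prop:osc}
Let $\omega_1,\dots,\omega_n>0$ and $\delta>0$, and suppose that $|\sin\omega_ib|\ge\delta$
for all $i$. Let $y_*$ be any solution of
$$
y_i''+\omega_i^2y_i=0\ \text{ on }[0,b],
\qquad\text{or of}\qquad
y_i^{\Delta\Delta}+2(1-\cos\omega_i)y_i^\sigma=0\ \text{ on }\{0,1,\dots,b\}.
$$
\begin{enumerate}
\item In real time, if $\omega_1=\dots=\omega_n$ and $\omega_1b>\pi$, then $\mm(y_*)=n$.
\item In real time, if the $\omega_i$ are rationally independent and $b\ge b_0(\omega,\delta)$,
then $n/2\le\mm(y_*)\le\lfloor n/2\rfloor+1$. In particular, $\mm(y_*)=(n+1)/2$ for odd $n$.
\item In discrete time, if $\omega_1,\dots,\omega_n,\pi$ are rationally independent and
$b\ge b_0(\omega,\delta)$, then $\mm(y_*)=\lceil n/2\rceil$.
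\end{enumerate}
\end{Proposition}

\begin{proof}
The end points are not conjugate because $\sin\omega_ib\ne0$.
In the first case $k=n$, and Corollary~\ref{cor:exact} applies.
In the other two cases $k\le1$, and Theorem~\ref{thm:upper} gives the upper bounds.

The $i$th component of a solution that vanishes at $t$ is a multiple of
$s\mapsto\sin\omega_i(s-t)$. So, if no $\sin\omega_it$ is zero,
$$
V_t=\Gamma(T(t)),\qquad T(t)=\diag\bigl(\cos\omega_ib-\sin\omega_ib\,\cot\omega_it\bigr).
$$
Take $\varepsilon$ from Lemma~\ref{lem:mirror} for the space of diagonal matrices.
By Kronecker's theorem there is $b_0$ such that the vectors $(\cot\omega_it)_{i\le n}$,
for real or integer $t\in(0,b_0)$ respectively, come within $\varepsilon/2$ of every point
of $[-2/\delta,2/\delta]^n$. For $b\ge b_0$ the matrices $T(t)$ then meet every ball of radius
$\varepsilon$ contained in the unit ball. Lemma~\ref{lem:mirror} and \eqref{index}
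give $\mm(y_*)\ge n/2$.
\end{proof}

Thus, on the long intervals of Proposition~\ref{prop:osc}, an oscillator in space needs three
indefinite integrals if its frequencies are equal, and two if they are rationally independent.
For even $n$, the systems constructed in Theorem~\ref{thm:sharp} in real time are not
claimed to be conservative. Whether a conservative system with $k\le1$ can require $n/2+1$
integrals, and which of the two values occurs in Proposition~\ref{prop:osc}(2), we leave open.

%--------------------------------------------------

\end{document}
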